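# A Short Proof of the Monotonicity Criterion for Higher Order Strong Cone-Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gutiérrez, Jiménez and Novo proved that a locally Lipschitz vector-valued function on an open convex subset of $\mathbb{R}^n$ is strongly convex of order $k$, with respect to a closed, pointed and solid convex cone, if and only if its Clarke generalized Jacobian is strongly monotone of order $k$. We prove this by a single integration, using the theorems of Rademacher and Fubini and no nonsmooth calculus. The resulting convexity constant is optimal for $k\ge 2$, and the argument also covers differentiable functions on arbitrary convex sets. We then give a short proof of the local-global theorem of the same authors, in a stronger form: if a function is strongly cone-convex of order $k$ on a convex set, then each local weak minimizer is a global strict minimizer of order $k$.

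*Keywords:* Strong cone-convexity, generalized Jacobian, strong monotonicity, strict minimizers, vector optimization

*Mathematics Subject Classification:* 52A41, 90C29, 49J52

## 1. Introduction and preliminaries

Gutiérrez, Jiménez and Novo [4] carried the higher order strong convexity of Lin and Fukushima [7] over to vector-valued functions by means of the next definition. Throughout, $k\ge1$ is a real number, $C\subset\mathbb{R}^n$ is nonempty and convex, and $D\subset\mathbb{R}^p$ is a closed, pointed convex cone with nonempty interior. We write $a\le_D b$, or $b\ge_D a$, when $b-a\in D$.

**Definition 1.1.** A function $f:C\to\mathbb{R}^p$ is *strongly $D$-convex of order $k$* on $C$, with constant $e\in\operatorname{int}D$, if

$$tf(x)+(1-t)f(y)-f(tx+(1-t)y)\ \ge_D\ t(1-t)\|x-y\|^k e\qquad\forall x,y\in C,\ \forall t\in[0,1].\tag{1}$$

We write $f\in\mathrm{SCo}(k,C)$ if such an $e$ exists.

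Norms are Euclidean, $B(x,r)$ is an open ball, and $D^+$ is the set of linear functionals that are nonnegative on $D$. By separation, $a\in D$ if and only if $\lambda(a)\ge0$ for all $\lambda\in D^+$. In particular, $\le_D$ is preserved by limits and integrals.

Let $C$ be open and $f$ locally Lipschitz. Denote by $\Omega$ the set of points of $C$ at which $f$ has a Fréchet derivative $Jf$. Rademacher's theorem states that $C\setminus\Omega$ is Lebesgue null. The generalized Jacobian of Clarke [2] is

$$\partial f(y)=\operatorname{co}\Big\{\lim_{i\to\infty}Jf(y_i):\ y_i\in\Omega,\ y_i\to y\Big\}.$$

Constant sequences show that $Jf(y)\in\partial f(y)$ for $y\in\Omega$.

**Definition 1.2** ([4])**.** A map $T$ that assigns a set of $p\times n$ matrices to each point of $C$ is *strongly monotone of order $k$* on $C$, with constant $e\in\operatorname{int}D$, if

$$(A-B)(x-y)\ \ge_D\ \|x-y\|^k e\qquad\forall x,y\in C,\ \forall A\in T(x),\ \forall B\in T(y).\tag{2}$$

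The main theorem of [4], Theorem 2.9 there, says that for $C$ open and $f$ locally Lipschitz, $f\in\mathrm{SCo}(k,C)$ exactly when $\partial f$ is strongly monotone of order $k$. The continuously differentiable scalar case is [7, Theorem 4.3].

The difficult implication is from (2) to (1). In [4], a segment is subdivided and Clarke's vector mean value theorem is applied to each piece. The first piece is controlled by upper semicontinuity of $\partial f$, and a limit of Riemann sums gives a first order inequality. A second theorem then converts that inequality into (1). One could also scalarize, but that route rests on three substantial results: a chain rule for $\partial f$ [2, Theorem 2.6.6], the convexity of functions with monotone Clarke subdifferential [2, 3], and the theory of uniformly convex functions [11, Section 3.5].

Our proof needs none of these steps. We let two points move apart from $tx+(1-t)y$ until they reach $x$ and $y$, and we differentiate the weighted mean of $f$ at these points. The derivative is a multiple of the left side of (2), and its integral is the left side of (1).

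Both ingredients have precedents. For smooth scalar functions this way of writing the left side of (1) is classical. As we recall, it appears in Vasil'ev's textbook [9], and the corresponding study of uniform convexity goes back to Vladimirov, Nesterov and Chekanov [10]. Translating a segment so that it essentially avoids a null set is the device behind Clarke's mean value theorem [2, Proposition 2.6.5]. Our contribution is to combine the two directly, which makes the intermediate theory unnecessary.

Section 2 contains this proof, its differentiable version and an example on the constant. Section 3 treats the principal local-global result of [4], Theorem 3.4 there. No result of [4] is used in any proof.

## 2. Strong cone-convexity and monotonicity

We obtain both characterizations in [4] from one cycle of implications.

**Theorem 2.1.** *Let $C$ be open and convex, and let $f:C\to\mathbb{R}^p$ be locally Lipschitz. The following statements are equivalent.*

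(a) *$f\in\mathrm{SCo}(k,C)$.*

(b) *For some $e\in\operatorname{int}D$,*

$$f(x)-f(y)-A(x-y)\ \ge_D\ \|x-y\|^k e\qquad\forall x,y\in C,\ \forall A\in\partial f(y).\tag{3}$$

(c) *$\partial f$ is strongly monotone of order $k$ on $C$.*

*More precisely, a constant $e$ in* (a) *gives $e$ in* (b)*, a constant $e$ in* (b) *gives $2e$ in* (c)*, and a constant $e$ in* (c) *gives $e/k$ in* (a)*.*

**Proof.** (a) $\Rightarrow$ (b). For $y\in\Omega$, divide (1) by $t$ and let $t\to0^+$. This gives (3) with $A=Jf(y)$. Since $f$ is continuous and $D$ is closed, the inequality survives limits $y_i\to y$, $Jf(y_i)\to A$. Since it is affine in $A$, it also survives convex combinations.

(b) $\Rightarrow$ (c). Add (3) to the same inequality with $x$ and $y$ interchanged.

(c) $\Rightarrow$ (a). Fix $x,y\in C$ and $t\in[0,1]$, and put $z=tx+(1-t)y$. For $s\in[0,1]$ define

$$x_s=z+s(1-t)(x-y),\qquad y_s=z-st(x-y),\qquad G(s)=tf(x_s)+(1-t)f(y_s).$$

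The points $x_s,y_s$ run from $z$ to $x$ and $y$, so $G(1)-G(0)$ is the left side of (1). Moreover, $G$ is Lipschitz and $x_s-y_s=s(x-y)$. If $0<s<1$ and $x_s,y_s\in\Omega$, then (2) gives

$$G'(s)=t(1-t)\big(Jf(x_s)-Jf(y_s)\big)(x-y)\ \ge_D\ t(1-t)\,s^{k-1}\|x-y\|^k e.\tag{4}$$

Integrating over $[0,1]$, we obtain (1) with constant $e/k$, provided that $x_s,y_s\in\Omega$ for almost every $s$.

To remove this proviso, replace $x,y$ by $x+u,y+u$, with $u$ in a small ball around $0$. This translates $x_s$ and $y_s$ by $u$. Let $N$ be a Borel null set containing $C\setminus\Omega$. For each $s$, the points $x_s+u$ and $y_s+u$ lie outside $N$ for almost every $u$. By Fubini's theorem, for almost every $u$ they lie outside $N$ for almost every $s$. Hence (1), with constant $e/k$, holds at $x+u,y+u$ for almost every small $u$. Let $u\to0$ through such values and use the continuity of $f$. $\square$

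The equivalences (a) $\Leftrightarrow$ (b) and (a) $\Leftrightarrow$ (c) are Theorems 2.5 and 2.9 of [4]. The first of them is [1, Theorem 3.1] when $p=1$. The first two implications above are the standard arguments, also used in [4], and the simplification lies in the third. That step uses (2) only for ordinary Jacobians outside a null set, so this weaker condition is equivalent to (a) as well.

For differentiable functions no translation is needed, and $C$ does not have to be open.

**Theorem 2.2.** *Let $f$ be an $\mathbb{R}^p$-valued function defined on a neighborhood of the convex set $C$ and Fréchet differentiable at each point of $C$. Then the conclusions of Theorem 2.1 hold with $\{Jf(\cdot)\}$ in place of $\partial f$.*

**Proof.** The implications (a) $\Rightarrow$ (b) $\Rightarrow$ (c) follow as before. Assume (c). Now $G$ is continuous on $[0,1]$ and (4) holds for every $s\in(0,1)$. So, for each $\lambda\in D^+$, the real function

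$$s\mapsto\lambda\Big(G(s)-t(1-t)\frac{s^k}{k}\|x-y\|^k e\Big)$$

has a nonnegative derivative on $(0,1)$ and is nondecreasing on $[0,1]$. Comparing $s=0$ with $s=1$, for all $\lambda\in D^+$, gives (1) with constant $e/k$. $\square$

This contains [4, Theorems 2.6 and 2.10], and it removes the continuity of $Jf$ assumed in the latter.

For $k>2$, the proof in [4] passes from a constant $e$ in (c) to the constant $2^{2-k}e/k$ in (a). The next example shows that our constant $e/k$ cannot be improved in general.

**Example 2.3.** Let $k\ge2$, $D=\mathbb{R}_+$, $C=(0,\infty)$ and $f(x)=x^k/k$. For $x\ge y>0$ we have $x^{k-1}-y^{k-1}\ge(x-y)^{k-1}$, so (c) holds with constant $1$. If (a) holds with constant $c$, then so does (3). Taking $x=1$ and letting $y\to0^+$ yields $c\le1/k$.

The restriction $k\ge2$ in this example loses nothing. For $k<2$, no function satisfies (1) on a convex set with more than one point, as one sees by composing with a nonzero $\lambda\in D^+$ and applying [8, Corollary 3 and Remark 4].

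## 3. Strong cone-convexity and minimizers

We turn to the minimization of $f$ over $C$ with respect to $\le_D$. The second notion below is due to Jiménez [6].

**Definition 3.1.** Let $x_0\in C$.

(a) The point $x_0$ is a *local weak minimizer* of $f$ on $C$ if $f(x)-f(x_0)\notin-\operatorname{int}D$ for all $x\in C$ near $x_0$.

(b) It is a *local strict minimizer of order $k$* if there is $\alpha>0$ such that

$$(f(x)+D)\cap B\big(f(x_0),\alpha\|x-x_0\|^k\big)=\emptyset\tag{5}$$

for all $x\in C\setminus\{x_0\}$ near $x_0$. It is a *global strict minimizer of order $k$* if, for some $\alpha>0$, (5) holds for all $x\in C\setminus\{x_0\}$.

Condition (5) excludes $f(x)\le_D f(x_0)$, so every local strict minimizer of order $k$ is a local weak minimizer. Under strong cone-convexity, the weakest of these notions implies the strongest.

**Theorem 3.2.** *Let $f$ be strongly $D$-convex of order $k$ on the convex set $C$ with constant $e$, and choose $\alpha>0$ with $B(e,\alpha)\subset D$. If $x_0$ is a local weak minimizer of $f$ on $C$, then (5) holds for all $x\in C\setminus\{x_0\}$. Consequently, the local weak minimizers, the local strict minimizers of order $k$ and the global strict minimizers of order $k$ coincide.*

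**Proof.** Suppose that (5) fails at some $x\in C\setminus\{x_0\}$, and put $\rho=\|x-x_0\|^k$. Then $f(x)-f(x_0)\le_D\rho b$ for some $b$ with $\|b\|<\alpha$. By (1), for $t\in(0,1)$,

$$f(x_0+t(x-x_0))-f(x_0)\ \le_D\ t\rho b-t(1-t)\rho e\ =\ -t\rho\,(e-b-te).$$

For all small $t>0$ we have $e-b-te\in B(e,\alpha)\subset\operatorname{int}D$. The left side then lies in $-\operatorname{int}D-D\subset-\operatorname{int}D$, which is impossible at a local weak minimizer. $\square$

Theorem 3.4 of [4], which extends [1, Theorem 4.1], reaches the global conclusion when $C$ is closed, $f$ is continuous and $x_0$ is already a local strict minimizer of order $k$. Its proof separates bounded from unbounded sequences of points violating (5). Theorem 3.2 needs neither closedness nor continuity, and it gives $\alpha$ explicitly.

Our argument is the vector form of the classical proof of the growth estimate at the minimizer of a strongly convex scalar function. For the Pareto order and $k=2$, the relation between weak and strict efficiency under strong convexity is also studied in [5, Section 6].

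The constrained version, [4, Corollary 3.5], likewise holds without its topological hypotheses.

**Corollary 3.3.** *Let $f\in\mathrm{SCo}(k,C)$, let $K\subset\mathbb{R}^m$ be a convex cone, and let $g:C\to\mathbb{R}^m$ be $K$-convex, that is, $tg(x)+(1-t)g(y)-g(tx+(1-t)y)\in K$ for all $x,y\in C$ and $t\in(0,1)$. Then each local weak minimizer of $f$ on $S=\{x\in C:\ g(x)\in-K\}$ is a global strict minimizer of order $k$ on $S$.*

**Proof.** If $x,y\in S$ and $t\in(0,1)$, then $g(tx+(1-t)y)\in tg(x)+(1-t)g(y)-K\subset-K$. Thus $S$ is convex, and Theorem 3.2 applies on $S$. $\square$
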